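\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\def\RR{{\mathbb R}}
\def\XX{{\mathbb X}}
\def\PP{{\mathbb P}}
\def\A{{\mathcal A}}
\def\C{{\mathcal C}}
\def\D{{\mathcal D}}
\def\K{{\mathcal K}}
\def\V{{\mathcal V}}
\def\Y{{\mathcal Y}}
\def\e{\epsilon}
\def\tn#1{|\!|\!|#1|\!|\!|_S}

\begin{document}
\title{Equivalence theorems for eignets beyond the Bernstein range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\XX$ be a compact metric measure space of dimension $\alpha$ with a Gaussian upper bound for its heat kernel, and let $G$ be a kernel of type $\beta$. Mhaskar proved that, for nested quasi-uniform centers and $0<\gamma<\beta-\alpha/p'$, a function can be approximated in $L^p$ with order $\gamma$ by eignets $\sum a_jG(\circ,y_j)$ if and only if it has smoothness $\gamma$. We treat all $\gamma>0$ and $1\le p\le\infty$, for a single sequence of sets of centers which need not be nested. Above $\beta-\alpha/p'$, the only obstruction to the converse theorem is a family of point masses, which can be computed from the target function. This gives a description of the approximation classes, and shows that the converse theorem holds for all functions if and only if it holds for the single neurons $G(\circ,x)$. At $\gamma=\beta-\alpha/p'$, for $p>1$ and a H\"older continuous heat kernel, a mixing condition on the centers is necessary and sufficient. On a Riemannian manifold we find, up to one endpoint, the interval of orders for which the converse theorem fails. We also construct linear projectors which give a near best eignet for every function.
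\end{abstract}

\section{Introduction}
Many kernels used in the analysis of data on a manifold $\XX$ share their eigenfunctions with the heat kernel. They have the form
$$
G(x,y)=\sum_{j\ge0}b(\ell_j)\phi_j(x)\phi_j(y),
$$
where $\{\phi_j\}$ is an orthonormal system and $\ell_j$ is the frequency of $\phi_j$. Mhaskar \cite{eignet} gave the name \emph{eignet} to a finite linear combination of the \emph{neurons} $G_y=G(\circ,y)$, and developed an approximation theory for the case $b(t)\sim(1+t)^{-\beta}$. His main result \cite[Theorem~3.3]{eignet} concerns nested quasi-uniform sets of centers with minimal separation $q\to0$. It states that the degree of approximation of $f$ in $L^p$ is $O(q^\gamma)$ exactly when $f$ belongs to a Besov class $H^p_\gamma$, provided that
$$
0<\gamma<\beta_p:=\beta-\alpha/p'.
$$
Here $\alpha$ is the dimension and $1/p+1/p'=1$. There are parallel theorems on the sphere \cite{mnpw} and on Euclidean space \cite{ward}, and earlier inverse theorems for interpolation in \cite{sw}. The number $\beta_p$ is the smoothness of one neuron, so no Bernstein inequality of higher order is available. Direct estimates, on the other hand, continue up to the order $\beta$.

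The orders $\gamma\ge\beta_p$ have recently been studied for $p=2$ in two neighboring settings. For Sobolev kernels on Lipschitz regions, Wenzel \cite{wenzel} obtains inverse and saturation statements under the assumption that the rate holds for \emph{all} quasi-uniform sequences of centers. For ReLU$^k$ networks on the sphere, Liu, Mao, Siegel and Xu \cite{lmsx} show by examples that, for nested centers, the converse theorem fails at and above the threshold. They recover it if a bound on the coefficients is assumed, or if the rate holds for two mutually separated sequences. These results do not say which functions are approximated at such a rate from one given sequence, or for which sequences the converse theorem is true.

The goal of this paper is to answer these two questions for eignets. Let $\D$ be the inverse of the integral operator with kernel $G$. We show that if $f$ is approximated with an order above $\beta_p$, then $\D f$, which need not be a measure, has a well defined mass $a_f(x)$ at each point. The degree of approximation is then governed by two quantities: the smoothness of what remains of $f$ when the corresponding neurons are removed, and the degrees of approximation of those neurons.

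There are several consequences. First, the class $H^p_\gamma$, $\gamma>\beta_p$, consists precisely of the functions which have order of approximation $\gamma$ and no point masses. Second, the converse theorem holds at such an order if and only if no single neuron violates it. On a manifold this is a Diophantine condition on the centers, and it can happen that the converse theorem fails on an interval of orders and is true again above it. Third, the equivalence for $\gamma<\beta_p$ needs neither nested centers nor a separate assumption of a lower bound on the heat kernel. If the heat kernel is H\"older continuous, the product assumption and the quadrature formulas of \cite{eignet} are not needed either. Our setting contains that of \cite{eignet}; it does not literally contain those of \cite{wenzel,lmsx}.

Some of these phenomena have antecedents for univariate splines. Mixing conditions on the knots were used as sufficient conditions in inverse theorems by DeVore and Richards \cite{dr}; see also \cite{gaier,richards}. The idea of comparing approximants with different knots or centers appears in those papers and in \cite{lmsx}. For the Haar system, Garrig\'os, Seeger and Ullrich \cite{gsu} showed that the Besov spaces of smoothness between $1/p$ and $1$ are proper closed subspaces of their dyadic counterparts. Unlike spline spaces, our spaces come from a nonlocal operator, and we allow centers of consecutive levels to be arbitrarily close without being equal. We deal with this by a decoupling inequality (Lemma~\ref{decouple}), applied along chains of nearby centers.

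Section~\ref{setup} contains the assumptions, and Section~\ref{main} the results. Some notation for measures is introduced in Section~\ref{meas}. The estimates on kernels and potentials are proved in Section~\ref{tech}, and the theorems in Section~\ref{proofs}.

\section{The set up}\label{setup}
\subsection{The space}
Let $(\XX,\rho)$ be a compact metric space with closed balls $B(x,r)$, and let $\mu$ be a Borel probability measure such that, for some $\alpha>0$,
\begin{equation}\label{ball}
\mu(B(x,r))\le cr^\alpha,\qquad x\in\XX,\ r>0.
\end{equation}
The letters $c,c_1,\ldots$ denote positive constants which depend only on the fixed data of this section and may change from one occurrence to the next. We write $A\sim B$ for $c_1A\le B\le c_2A$. The norm of $L^p=L^p(\mu)$ is $\|\circ\|_p$. We put $X^p=L^p$ for $p<\infty$, and $X^\infty=C(\XX)$.

Let $\{\phi_j\}_{j\ge0}$ be an orthonormal system of continuous real functions with $\phi_0\equiv1$, and let $0=\ell_0\le\ell_1\le\cdots$ tend to infinity. The elements of $\Pi_L=\operatorname{span}\{\phi_j:\ell_j\le L\}$ are called diffusion polynomials. We assume that the series $K_t(x,y)=\sum_j e^{-\ell_j^2t}\phi_j(x)\phi_j(y)$ converges and that, for some $\kappa_0>0$,
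\begin{equation}\label{gauss}
|K_t(x,y)|\le ct^{-\alpha/2}\exp(-\kappa_0\rho(x,y)^2/t),\qquad x,y\in\XX,\ 0<t\le1.
\end{equation}
Only where it is explicitly mentioned, we assume also that for some $\theta>0$,
\begin{equation}\label{holder}
|K_t(x,y)-K_t(x,z)|\le ct^{-\alpha/2}\bigl(\rho(y,z)/\sqrt t\bigr)^\theta,\qquad x,y,z\in\XX,\ 0<t\le1.
\end{equation}
For an integrable function or a finite signed measure $u$ with Fourier coefficients $\hat u(j)$, we write $H(\Lambda)u$ for the function with Fourier coefficients $H(\ell_j)\hat u(j)$, when it exists. The heat operator is $\K_t=\exp(-t\Lambda^2)$.

\subsection{Eignets and smoothness classes}
We fix $1\le p\le\infty$, a number $\beta$ with $\beta_p=\beta-\alpha/p'>0$, and an integer $S>\alpha$. Let $b$ be an even $C^S$ function with
\begin{equation}\label{mask}
b(t)\ge c(1+t)^{-\beta},\qquad |b^{(k)}(t)|\le c_1(1+t)^{-\beta-k},\qquad t\ge0,\ 0\le k\le S.
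\end{equation}
Every mask of type $\beta$ in the sense of \cite{eignet} satisfies \eqref{mask}. We use $G$ also for the operator $b(\Lambda)$, and put $\D=(1/b)(\Lambda)$ and $G_y=G\delta_y$. By Lemma~\ref{synth} below, $G_y\in X^p$.

Smoothness is measured by the $K$-functional
$$
\omega_n(f)=\inf_{u\in L^p}\bigl\{\|f-Gu\|_p+2^{-n\beta}\|u\|_p\bigr\},\qquad n=0,1,\ldots,
$$
and for $\gamma>0$ we define
$$
H^p_\gamma=\{f\in X^p:\ \omega_n(f)=O(2^{-n\gamma})\}.
$$
For $\gamma<\beta$ this is the class denoted in the same way in \cite{eignet}. If $p>1$, then $H^p_\beta=G(L^p)$. If $\omega_n(f)=o(2^{-n\beta})$ then $f=0$, so $H^p_\gamma=\{0\}$ for $\gamma>\beta$. These standard facts are checked after Lemma~\ref{real}.

\subsection{Data sets and chains}\label{data}
For a finite set $\C$, let $q(\C)$ be the least distance between two of its points ($\infty$ if there are fewer than two), and let $\delta(\C)=\sup_x\rho(x,\C)$. We fix nonempty finite sets $\C_n\subset\XX$ such that, for some $\kappa\in(0,1]$,
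\begin{equation}\label{sep}
q(\C_n)\ge\kappa2^{-n},\qquad n=0,1,\ldots.
\end{equation}
The sets are called \emph{nested} if $\C_n\subseteq\C_{n+1}$ for all $n$; this is not assumed in general. Let
$$
\V_n=\operatorname{span}\{G_y:y\in\C_n\},\qquad E_n(f)=\min_{\Psi\in\V_n}\|f-\Psi\|_p,\qquad
\A^p_\gamma=\{f\in X^p:E_n(f)=O(2^{-n\gamma})\}.
$$

\begin{definition}
The sequence $\{\C_n\}$ is admissible if there are linear operators $Q_n:X^p\to\V_n$ with
\begin{equation}\label{jackson}
\|f-Q_nf\|_p\le c\,\omega_n(f),\qquad f\in X^p,\ n\ge0.
\end{equation}
\end{definition}

\begin{prop}\label{admiss}
Each of the following conditions implies admissibility.

{\rm(a)} The estimate \eqref{holder} holds, and $\delta(\C_n)\le c2^{-n}$.

{\rm(b)} For some $A\ge2$ and every $R>0$, the uniform distance from $\phi_j\phi_k$ to $\Pi_{AL}$ is $O(L^{-R})$, uniformly for $\ell_j,\ell_k\le L$; and each $\C_n$ carries a quadrature formula which is exact on $\Pi_{A2^n}$ and has weights $|w_y|\le c2^{-n\alpha}$.
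\end{prop}

The proof is given at the end of Section~\ref{proofs}. Condition (b) holds under the hypotheses of \cite[Theorem~3.3]{eignet}, our $\C_n$ being the set with index $2^n$ there. Since those sets are nested, passing to this subsequence does not change the approximation classes.

We fix $0<\e\le\kappa/20$. A point $y^+\in\C_{k+1}$ is a \emph{successor} of $y\in\C_k$, and $y$ is a \emph{predecessor} of $y^+$, if $\rho(y,y^+)\le\e2^{-k}$. By \eqref{sep}, successors and predecessors are unique when they exist.

\begin{definition}
A chain starting at level $n$ is a finite or infinite sequence $y_n,y_{n+1},\ldots$, with $y_k\in\C_k$, in which each term after the first is the successor of the preceding one. We denote by $\Y_n$ the set of limits of the infinite chains starting at level $n$, and put $\Y=\bigcup_n\Y_n$, $\Y_{-1}=\emptyset$.
\end{definition}

If $x\in\Y_n$ and $k\ge n$, then the term $y_k(x)$ of a chain converging to $x$ is the unique point of $\C_k$ with
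\begin{equation}\label{near}
\rho(x,y_k(x))\le2\e2^{-k}.
\end{equation}
An infinite chain is determined by its first term, so $x\mapsto y_n(x)$ is injective on $\Y_n$. Hence
\begin{equation}\label{ysep}
\Y_n\subseteq\Y_{n+1},\qquad q(\Y_n)\ge(\kappa-4\e)2^{-n}\ge\kappa2^{-n-1}.
\end{equation}
For nested sets, $\Y_n=\C_n$. In general, $\Y$ may be empty, or may consist of points which are never centers.

\section{Main results}\label{main}
Throughout this section, $\{\C_n\}$ is admissible. In particular, $H^p_\gamma\subseteq\A^p_\gamma$ for all $\gamma>0$.

We begin with a result at a single level. Let $\psi\ge0$ be an even $C^\infty$ function of integral $1$, supported in $[-s_0,s_0]$, where $s_0=\min(1,\e\sqrt{\kappa_0}/3)$. Put
$$
F(t)=\int\psi(s)\cos(st)\,ds,\qquad T_n=F(2^{-n}\Lambda),\qquad
R_nf=\sum_{y\in\C_n}\Bigl(\int_{B(y,3\e2^{-n})}\D T_nf\,d\mu\Bigr)G_y.
$$
Since $F$ is a Schwartz function, $\D T_nf$ is defined for every $f\in L^1$. We form the Boolean sum $\PP_n=R_n+Q_n(I-R_n)$.

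\begin{theorem}\label{projtheo}
The operator $\PP_n$ is a linear projector of $X^p$ onto $\V_n$, and
\begin{equation}\label{single}
E_n(f)\sim\|f-\PP_nf\|_p\sim\omega_n(f-R_nf),\qquad f\in X^p,\ n\ge0.
\end{equation}
\end{theorem}

Thus every rate of best approximation is attained by a linear method. For kernel spaces known to have a local stable basis, the orthogonal projector has this property \cite{hnsw}; no such basis is assumed here.

Next we define the point masses, by a formula modeled on Wiener's formula for the atoms of a measure.

\begin{definition}
The mass of $f\in X^p$ at $x\in\XX$ is
$$
a_f(x)=\lim_{t\to0+}\frac{\D\K_tf(x)}{K_t(x,x)},
$$
if the limit exists.
\end{definition}

This definition does not involve the centers. Our central estimate is the following.

\begin{theorem}\label{masstheo}
Let $f\in X^p$, and suppose that the sums
$$
\Sigma_n(f)=\sum_{k\ge n}2^{(k-n)\beta_p}E_k(f)
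$$
are finite. Then $a_f(x)$ exists for every $x$, and vanishes for $x\notin\Y$. For all $n\ge0$,
\begin{equation}\label{twosided}
c_1E_n(f)\le\omega_n\Bigl(f-\sum_{x\in\Y_n}a_f(x)G_x\Bigr)+\bigl\|\bigl(a_f(x)E_n(G_x)\bigr)_{x\in\Y_n}\bigr\|_{\ell^p}\le c_2\Sigma_n(f),
\end{equation}
\begin{equation}\label{birth}
\|a_f\|_{\ell^p(\Y_{n+1}\setminus\Y_n)}\le c2^{n\beta_p}\Sigma_n(f).
\end{equation}
The first inequality in \eqref{twosided} holds for every $f\in X^p$, with arbitrary numbers in place of $a_f(x)$.
\end{theorem}

If $\gamma>\beta_p$ and $f\in\A^p_\gamma$, then $\Sigma_n(f)=O(2^{-n\gamma})$. Therefore, \emph{for every $\gamma>\beta_p$, a function belongs to $\A^p_\gamma$ if and only if its masses exist and the middle expression in \eqref{twosided} is $O(2^{-n\gamma})$.} For nested sets the second term of that expression vanishes. We also obtain saturation along one sequence: if $p>1$, $E_n(f)=o(2^{-n\beta})$ and $a_f\equiv0$, then $f=0$.

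To state the equivalence theorem, we call $\{\C_n\}$ \emph{mixing} if there are $N\ge1$ and $\eta>0$ such that
\begin{equation}\label{mixing}
\max_{n\le k\le n+N}2^k\rho(x,\C_k)\ge\eta,\qquad x\in\XX,\ n\ge0.
\end{equation}

\begin{theorem}\label{equivtheo}
{\rm(a)} If $0<\gamma<\beta_p$, then $\A^p_\gamma=H^p_\gamma$.

{\rm(b)} If $\gamma>\beta_p$, then $H^p_\gamma=\{f\in\A^p_\gamma:a_f\equiv0\}$. Moreover, $\A^p_\gamma=H^p_\gamma$ if and only if no neuron $G_x$, $x\in\XX$, belongs to $\A^p_\gamma$.

{\rm(c)} If $\{\C_n\}$ is mixing, then $\A^p_\gamma=H^p_\gamma$ for all $\gamma>0$. Conversely, if $p>1$, \eqref{holder} holds, and $\A^p_{\beta_p}=H^p_{\beta_p}$, then $\{\C_n\}$ is mixing.

{\rm(d)} If the sets $\C_n$ are nested, then $\A^p_\gamma=H^p_\gamma$ if and only if $\gamma<\beta_p$.
\end{theorem}

Part (d) is the analogue, for all $p$, of the examples in \cite{lmsx}. When $p=1$ and $\gamma=\beta$, we do not determine which non-nested, non-mixing sequences give equality.

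The converse implications in (a) and in the first assertion of (b) use only \eqref{sep}, and not admissibility. They therefore apply to centers chosen freely in dependence on $f$, subject to the minimal separation.

The functions in $\A^p_\gamma\setminus H^p_\gamma$ can be written down. For $\gamma>\beta_p$, let $\mathfrak m^p_\gamma$ be the class of all $a:\XX\to\RR$ which vanish outside $\Y$ and satisfy
$$
2^{-n\beta_p}\|a\|_{\ell^p(\Y_n\setminus\Y_{n-1})}+\bigl\|\bigl(a(x)E_n(G_x)\bigr)_{x\in\Y_n}\bigr\|_{\ell^p}=O(2^{-n\gamma}).
$$
We fix an even $C^\infty$ function $h$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$, and put $\sigma_n=h(2^{-n}\Lambda)$.

\begin{theorem}\label{structtheo}
{\rm(a)} If $\beta_p<\gamma<\beta$, then $\A^p_\gamma$ consists exactly of the functions
$$
f=f^*+\sum_{k\ge0}\ \sum_{x\in\Y_k\setminus\Y_{k-1}}a(x)\,(G_x-\sigma_kG_x),\qquad f^*\in H^p_\gamma,\ a\in\mathfrak m^p_\gamma.
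$$
{\rm(b)} If $\gamma>\beta$, then $\A^p_\gamma$ consists exactly of the functions
$$
f=\sum_{k\ge0}\ \sum_{x\in\Y_k\setminus\Y_{k-1}}a(x)G_x,\qquad a\in\mathfrak m^p_\gamma.
$$
In both cases the sum over $k$ converges in $X^p$, and the representation is unique, with $a=a_f$.
\end{theorem}

Finally, we express the condition on neurons in terms of distances. Put
$$
d_n(x)=2^n\rho(x,\C_n),\qquad \vartheta=\sup_{x\in\XX}\ \liminf_{n\to\infty}\frac1n\log_2\frac1{d_n(x)},
$$
where the value $\infty$ is allowed.

\begin{theorem}\label{manifoldtheo}
Let $\XX$ be a compact, connected, smooth Riemannian manifold of dimension $\alpha$ without boundary, with its geodesic distance and normalized volume. Let $\{\phi_j\}$ be an orthonormal basis with $-\Delta\phi_j=\ell_j^2\phi_j$, and let $\delta(\C_n)\le c2^{-n}$. Then
\begin{equation}\label{neuron}
E_n(G_x)\sim2^{-n\beta_p}d_n(x)^{\min(1,\beta_p)},
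\end{equation}
except that for $\beta_p=1$ and $d_n(x)>0$ the upper bound carries an additional factor $\log(2+1/d_n(x))$. Consequently, with
$$
\gamma^*=\beta_p+\min(1,\beta_p)\,\vartheta,
$$
we have $\A^p_\gamma\ne H^p_\gamma$ for $\beta_p<\gamma<\gamma^*$, and $\A^p_\gamma=H^p_\gamma$ for $\gamma>\gamma^*$.
\end{theorem}

For example, on the circle $\RR/\mathbb Z$ let $\C_n=2^{-n}\mathbb Z+2^{-n(1+s)-2}$, where $s>0$. The point $x=0$ shows that $\vartheta\ge s$ and that the sequence is not mixing. Since $\rho(\C_n,\C_{n+1})\ge2^{-n(1+s)-3}$, we have $\vartheta=s$. With $\beta=2$, $p=\infty$ and $s=1/2$, the converse theorem is thus true for $\gamma<1$, false for $1\le\gamma<3/2$, and true again for $\gamma>3/2$.

\section{A formulation in terms of measures}\label{meas}
We regard an eignet $\sum_y a_yG_y$ as the potential $G\nu$ of the measure $\nu=\sum_ya_y\delta_y$. We write $\nu(y)=a_y$, and $\|\nu\|_{\ell^p}$ for the norm of the coefficient vector. A function $u$ is identified with the measure $u\,d\mu$. For an even, rapidly decreasing function $H$, the operator $H(\Lambda/L)$ has the kernel
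$$
\Phi_L(H;x,y)=\sum_jH(\ell_j/L)\phi_j(x)\phi_j(y).
$$
The advantage of this notation lies in the identity
$$
\D T_kG\nu=T_k\nu.
$$
We shall see that the right side vanishes away from the support of $\nu$, although neither $G$ nor $\D$ is assumed to be local.

We put $\tn H=\max_{k\le S}\sup_t|H^{(k)}(t)|$. Let $g_0=h$, let $g_k(t)=h(t)-h(2t)$ for $k\ge1$, and let $\tau_k=g_k(2^{-k}\Lambda)$. Then $\sigma_n=\sum_{k=0}^n\tau_k$ and $\sigma_n\sigma_{n+1}=\sigma_n$. By \eqref{mask},
\begin{equation}\label{maskest}
\tn{g_k\,b(2^k\circ)}\le c2^{-k\beta},\qquad\tn{g_k/b(2^k\circ)}\le c2^{k\beta}.
\end{equation}
By \emph{Schur's test} we mean that a kernel operator with norms at most $A_1$ on $L^1$ and $A_\infty$ on $L^\infty$ has norm at most $A_1^{1/p}A_\infty^{1/p'}$ on $L^p$. Either of the two measures involved may be a counting measure.

\section{Technical preparation}\label{tech}
Admissibility is not used in this section.

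\subsection{Kernels}
The first two lemmas are known; see \cite{grig} for the first, and \cite{sikora,cs,mm,fm} for the second. We recall the arguments in order to make clear that \eqref{ball} and \eqref{gauss} suffice.

\begin{lemma}\label{basic}
The diffusion polynomials are dense in $X^p$. For $x\in\XX$, $L\ge1$ and $r,t\in(0,1]$,
\begin{equation}\label{basicest}
\sum_{\ell_j\le L}\phi_j(x)^2\le cL^\alpha,\qquad\mu(B(x,r))\ge cr^\alpha,\qquad K_t(x,x)\ge ct^{-\alpha/2}.
\end{equation}
\end{lemma}
\begin{proof}
The first estimate follows from \eqref{gauss} with $y=x$, $t=L^{-2}$. Hence the series for $K_t$ converges uniformly, and $\int K_t(x,y)\,d\mu(y)=1$. Summation over dyadic annuli shows that $\int|K_t(x,y)|\,d\mu(y)\le c$, and that the part of this integral outside $B(x,R\sqrt t)$ tends to $0$ as $R\to\infty$, uniformly in $x$ and $t$. Thus $\K_tf\to f$ uniformly for continuous $f$, which gives the density. Also, for a fixed large $R$, the integral of $K_t(x,\circ)$ over $B=B(x,R\sqrt t)$ is at least $1/2$. This integral is at most $ct^{-\alpha/2}\mu(B)$ by \eqref{gauss}, and at most $(\mu(B)K_{2t}(x,x))^{1/2}$ by the Schwarz inequality. The remaining estimates follow.
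\end{proof}

For $s>\alpha$, $L\ge1$, $r\ge0$, and a finite set $\C$ with $q(\C)\ge\kappa/(2L)$, we have
\begin{equation}\label{sums}
L^\alpha\int_{\rho(x,y)\ge r}\frac{d\mu(y)}{(1+L\rho(x,y))^{s}}\le c(1+Lr)^{\alpha-s},\qquad\sum_{y\in\C}(1+L\rho(x,y))^{-s}\le c.
\end{equation}
The first estimate follows from \eqref{ball} by summation over annuli. The second follows from the first, because the balls $B(y,\kappa/(5L))$ are disjoint and have measure at least $cL^{-\alpha}$.

\begin{lemma}\label{kern}
Let $L\ge1$.

{\rm(a)} If $H(t)=\int\chi(s)\cos(st)\,ds$, where $\chi\in C^\infty$ is supported in $[-s_1,s_1]$, then $\Phi_L(H;x,y)=0$ whenever $2\sqrt{\kappa_0}\,L\rho(x,y)>s_1$.

{\rm(b)} If $H\in C^S$ is even and supported in $[-1,1]$, then
\begin{equation}\label{loc}
|\Phi_L(H;x,y)|\le c\tn H L^\alpha(1+L\rho(x,y))^{-S}.
\end{equation}
In particular, $H(\Lambda/L)$ has norm at most $c\tn H$ on $L^r$ for $1\le r\le\infty$.
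\end{lemma}
\begin{proof}
Let $f_1,f_2$ be continuous functions with supports at distance $r>0$, and let $w(s)=\sum_j\cos(s\ell_j)\hat f_1(j)\hat f_2(j)$. With $\lambda=1/(4t)$,
$$
\int_0^\infty e^{-\lambda s^2}w(s)\,ds=\sqrt{\pi t}\,\langle\K_tf_1,f_2\rangle=O\bigl(\lambda^{\alpha/2}e^{-4\kappa_0r^2\lambda}\bigr),\qquad\lambda\to+\infty.
$$
For $0<a<2\sqrt{\kappa_0}\,r$, the entire function $\int_0^ae^{\lambda(a^2-s^2)}w(s)\,ds$ therefore tends to $0$ as $\lambda\to+\infty$. It is of exponential type, and is bounded for $\Re\lambda\le0$. By the Phragm\'en--Lindel\"of principle in the two right quadrants it is bounded, and hence zero. Its derivatives at $0$ show that $w=0$ on $[0,a]$. Consequently, $\langle H(\Lambda/L)f_1,f_2\rangle=\int\chi(s)w(s/L)\,ds=0$ if $s_1<2\sqrt{\kappa_0}\,Lr$. The kernel is continuous and $\mu$ has full support, so (a) follows.

For (b), put $s_1=\sqrt{\kappa_0}\,L\rho(x,y)$. If $s_1\le1$, we use \eqref{basicest}. Otherwise, let $H_1$ be obtained by multiplying the Fourier transform of $H$ by $h(\circ/s_1)$. Then
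$$
|H(t)-H_1(t)|\le c\tn Hs_1^{-S}(1+|t|)^{-\alpha-1},
$$
by Taylor's formula for $|t|\le2$, and by the decay of the convolution kernel for $|t|>2$. By (a), $\Phi_L(H;x,y)=\Phi_L(H-H_1;x,y)$, and \eqref{basicest} gives \eqref{loc}. The last assertion follows from \eqref{sums} and Schur's test.
\end{proof}

By Lemma~\ref{kern}(a) and our choice of $s_0$,
\begin{equation}\label{supp}
T_k\delta_x=0\ \text{ outside }B(x,\e2^{-k}/5),\qquad\int T_k\delta_x\,d\mu=F(0)=1.
\end{equation}
Since $|T_k\delta_x|\le c2^{k\alpha}$ by \eqref{basicest}, the operators $T_k$ are uniformly bounded on $L^p$. Moreover, $F\ge\cos1$ on $[-1,1]$, so
\begin{equation}\label{factor}
\sigma_k=U_kT_k,\qquad U_k=(h/F)(2^{-k}\Lambda),
\end{equation}
where the $U_k$ are uniformly bounded on $L^p$.

\subsection{Potentials}
From \eqref{maskest} and Lemma~\ref{kern}(b), $\|\tau_kGu\|_p\le c2^{-k\beta}\|u\|_p$. Hence $G$ maps $L^p$ boundedly into $X^p$, and
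\begin{equation}\label{high}
\|(I-\sigma_n)Gu\|_p\le c2^{-n\beta}\|u\|_p.
\end{equation}
The functionals $\omega_n$ are norms, and their definition shows that
$$
\omega_0(f)\sim\|f\|_p,\qquad\omega_k(f)\le\omega_n(f)\le2^{(k-n)\beta}\omega_k(f)\quad(k\ge n),\qquad\omega_n(f)\le\|f\|_p.
$$
Since $U_k$ commutes with $G$, also $\omega_n(U_kf)\le c\,\omega_n(f)$.

\begin{lemma}\label{real}
Let $f\in X^p$ and $n\ge0$. Then
\begin{equation}\label{realest}
\omega_n(f)\sim\|f-\sigma_nf\|_p+2^{-n\beta}\|\D\sigma_nf\|_p\sim\|f-\sigma_nf\|_p+2^{-n\beta}\|\D T_nf\|_p,
\end{equation}
\begin{equation}\label{heatsup}
\|\D\K_tf\|_\infty\le c2^{n(\alpha+\beta_p)}\omega_n(f),\qquad4^{-n-1}<t\le4^{-n}.
\end{equation}
If $O_i$ are disjoint Borel sets of measure at most $c_12^{-n\alpha}$, then
\begin{equation}\label{cells}
\Bigl\|\Bigl(\int_{O_i}|\D T_nf|\,d\mu\Bigr)_i\Bigr\|_{\ell^p}\le c2^{n\beta_p}\omega_n(f).
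\end{equation}
\end{lemma}
\begin{proof}
Let $H$ be one of $h$, $F$, $\exp(-\circ^2)$, and let $L\ge1$. By \eqref{mask} and the decay of $H$ and its derivatives,
$$
\tn{g_kH(2^k\circ/L)/b(2^k\circ)}\le c2^{k\beta}\min\bigl(1,(L2^{-k})^{\beta+1}\bigr).
$$
Summing over $k$, we get $\|\D H(\Lambda/L)f\|_p\le cL^\beta\|f\|_p$. Now let $M$ be one of the uniformly bounded operators $\sigma_n$, $T_n$, $\K_{t/2}$. Since $\D Mf=\D M(f-Gu)+Mu$ for all $u\in L^p$,
$$
\|\D Mf\|_p\le c2^{n\beta}\omega_n(f).
$$
In the same way, \eqref{high} gives $\|f-\sigma_nf\|_p\le c\,\omega_n(f)$. For the reverse estimates in \eqref{realest}, we take $u=\D\sigma_nf$ in the definition of $\omega_n$, and use \eqref{factor}. The estimate \eqref{heatsup} follows because $\K_{t/2}$ maps $L^p$ to $L^\infty$ with norm at most $c2^{n\alpha/p}$. By H\"older's inequality, the left side of \eqref{cells} is at most $c2^{-n\alpha/p'}\|\D T_nf\|_p$, which proves \eqref{cells}.
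\end{proof}

The proof shows that $\|\D\tau_kf\|_p=\|\D\sigma_{k+1}\tau_kf\|_p\le c2^{k\beta}\|\tau_kf\|_p$. So for $\gamma<\beta$, \eqref{realest} implies that $f\in H^p_\gamma$ if and only if $\|f-\sigma_nf\|_p=O(2^{-n\gamma})$. This condition does not involve $b$, and describes the class used in \cite{eignet,mm}. If $\omega_n(f)=O(2^{-n\beta})$ and $p>1$, then a weak$^*$ limit point $u$ of $\D\sigma_nf$ satisfies $f=Gu$. If $\omega_n(f)=o(2^{-n\beta})$, then $\D\sigma_nf\to0$, and so $f=0$.

\begin{lemma}\label{synth}
Let $q(\C)\ge\kappa2^{-n-1}$ and $\nu=\sum_{y\in\C}\nu_y$, where $\nu_y$ is a signed measure supported in $B(y,2^{-n})$ with total variation $m_y$. Then $G\nu\in X^p$, and
\begin{equation}\label{synthest}
\omega_n(G\nu)\le c2^{-n\beta_p}\|(m_y)\|_{\ell^p}.
\end{equation}
The map $y\mapsto G_y$ is continuous from $\XX$ to $X^p$.
\end{lemma}
\begin{proof}
Let $k\ge n$, and let $H$ be as in Lemma~\ref{kern}(b). For $m_y\ne0$, put $v_y=|H(2^{-k}\Lambda)\nu_y|/m_y$. By \eqref{loc} and \eqref{sums},
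$$
\|v_y\|_1\le c\tn H,\qquad\sum_yv_y(x)\le c\tn H2^{k\alpha}\sum_y(1+2^n\rho(x,y))^{-S}\le c\tn H2^{k\alpha}.
$$
Schur's test gives $\|H(2^{-k}\Lambda)\nu\|_p\le c\tn H2^{k\alpha/p'}\|(m_y)\|_{\ell^p}$. In particular,
$$
\|\tau_kG\nu\|_p\le c2^{-k\beta_p}\|(m_y)\|_{\ell^p},\qquad2^{-n\beta}\|\sigma_n\nu\|_p\le c2^{-n\beta_p}\|(m_y)\|_{\ell^p}.
$$
Thus $\sum_k\tau_kG\nu$ converges in $X^p$, and \eqref{realest} yields \eqref{synthest}. For $\nu=\delta_y$ the convergence is uniform in $y$, and each term is continuous in $y$.
\end{proof}

The next two lemmas are the main tools. Their constants do not depend on the distances between points within one cluster.

\begin{lemma}\label{decouple}
Let $\nu=\sum_i\nu_i$ be a finite sum of measures supported on finite sets $A_i$, with $\rho(A_i,A_j)\ge\e2^{-n}$ for $i\ne j$. Then
\begin{equation}\label{decoupleest}
\omega_n(G\nu)\sim\bigl\|(\omega_n(G\nu_i))_i\bigr\|_{\ell^p}.
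\end{equation}
If each $A_i$ has at most two points, then
\begin{equation}\label{massest}
\bigl\|(\nu_i(\XX))_i\bigr\|_{\ell^p}\le c2^{n\beta_p}\omega_n(G\nu).
\end{equation}
\end{lemma}
\begin{proof}
Let $r=\e2^{-n}/5$ and $O_i=\{x:\rho(x,A_i)\le2r\}$. These sets are disjoint. By \eqref{supp}, for $k\ge n$ the function $T_k\nu_i$ vanishes at distance greater than $r$ from $A_i$. In particular, $\nu_i(\XX)=\int_{O_i}T_n\nu\,d\mu$, so \eqref{massest} follows from \eqref{cells}.

Let $\Omega$ and $\Omega'$ be the left and right sides of \eqref{decoupleest}. Since the supports are disjoint,
$$
J:=\sup_{k\ge n}2^{-k\beta}\|T_k\nu\|_p=\sup_{k\ge n}2^{-k\beta}\bigl\|(\|T_k\nu_i\|_p)_i\bigr\|_{\ell^p}.
$$
By \eqref{realest} and $\omega_k\le\omega_n$, we have $J\le c\min(\Omega,\Omega')$.

Put $v_i=(I-\sigma_n)G\nu_i$. Then $v_i=\sum_{k>n}H_k(2^{-k}\Lambda)T_k\nu_i$, where $H_k=g_k\,b(2^k\circ)/F$ and $\tn{H_k}\le c2^{-k\beta}$. If $x\notin O_i$, then $T_k\nu_i$ vanishes on $B(x,r)$. Also, $\sum_i|T_k\nu_i|=|T_k\nu|$. Hence, almost everywhere,
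$$
w(x):=\sum_{i:\,x\notin O_i}|v_i(x)|\le\sum_{k>n}\int_{\rho(x,z)\ge r}|\Phi_{2^k}(H_k;x,z)|\,|T_k\nu(z)|\,d\mu(z).
$$
By \eqref{loc}, \eqref{sums} and Schur's test,
$$
\|w\|_p\le c\sum_{k>n}2^{-(k-n)(S-\alpha)}2^{-k\beta}\|T_k\nu\|_p\le cJ.
$$
Each of the numbers $\|\sum_iv_i\|_p$ and $\|(\|v_i\|_p)_i\|_{\ell^p}$ differs by at most $\|w\|_p$ from
$$
\Bigl\|\sum_iv_i{\bf1}_{O_i}\Bigr\|_p=\bigl\|(\|v_i{\bf1}_{O_i}\|_p)_i\bigr\|_{\ell^p}.
$$
So \eqref{realest} gives $\Omega\le c(\Omega'+J)\le c\,\Omega'$ and $\Omega'\le c(\Omega+J)\le c\,\Omega$.
\end{proof}

Taking the $A_i$ to be singletons and using Lemma~\ref{synth}, we obtain a two sided form of the coefficient inequality \cite[Theorem~3.4]{eignet}. If $\nu$ is supported on a set with minimal separation at least $\kappa2^{-n-1}$, then
\begin{equation}\label{coeff}
\omega_n(G\nu)\sim2^{-n\beta_p}\|\nu\|_{\ell^p};\qquad\text{in particular,}\quad\omega_n(G_x)\sim2^{-n\beta_p}.
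\end{equation}

In general, passing from $\omega_k$ to $\omega_n$ costs a factor $2^{(k-n)\beta}$. For concentrated measures the cost is smaller.

\begin{lemma}\label{scale}
Let $k\ge n$, $q(\C)\ge\kappa2^{-n-1}$, and let $\xi$ be a measure with finite support in $\bigcup_{x\in\C}B(x,2\e2^{-k})$. Then
$$
\omega_n(G\xi)\le c2^{(k-n)\beta_p}\omega_k(G\xi).
$$
\end{lemma}
\begin{proof}
By \eqref{factor}, $G\xi=(I-\sigma_k)G\xi+U_kGT_k\xi$. The first term has $L^p$ norm at most $c\,\omega_k(G\xi)$. The function $T_k\xi$ is supported in the disjoint balls $O_x=B(x,3\e2^{-k})$, $x\in\C$. We apply \eqref{synthest} at level $n$, and then \eqref{cells} at level $k$:
\[
\omega_n(U_kGT_k\xi)\le c\,\omega_n(GT_k\xi)\le c2^{-n\beta_p}\Bigl\|\Bigl(\int_{O_x}|T_k\xi|\,d\mu\Bigr)_x\Bigr\|_{\ell^p}\le c2^{(k-n)\beta_p}\omega_k(G\xi).\qedhere
\]
\end{proof}

\begin{lemma}\label{ident}
Let $a:\XX\to\RR$ vanish outside $\Y$, and let $\{z:|a(z)|>s\}$ be finite for every $s>0$. If $\omega_n(f-\sum_{z\in\Y_n}a(z)G_z)=o(2^{-n\beta_p})$, then $a_f(x)$ exists and equals $a(x)$ for all $x$.
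\end{lemma}
\begin{proof}
For $4^{-n-1}<t\le4^{-n}$, \eqref{heatsup} gives
$$
\D\K_tf(x)=\sum_{z\in\Y_n}a(z)K_t(x,z)+o(2^{n\alpha}).
$$
By \eqref{gauss}, \eqref{ysep} and \eqref{sums}, the terms with $z\ne x$ and $|a(z)|\le s$ contribute at most $cs2^{n\alpha}$. The finitely many other terms with $z\ne x$ tend to $0$. We divide by $K_t(x,x)\ge c2^{n\alpha}$, let $t\to0$, and then let $s\to0$.
\end{proof}

\begin{lemma}\label{cont}
Assume \eqref{holder}. There are $\theta'>0$ and $S'>\alpha$ such that, for $H$ as in Lemma~\ref{kern}(b), $L\ge1$ and $L\rho(y,z)\le1$,
\begin{equation}\label{kerncont}
|\Phi_L(H;x,y)-\Phi_L(H;x,z)|\le c\tn HL^\alpha(L\rho(y,z))^{\theta'}(1+L\rho(x,z))^{-S'}.
\end{equation}
Moreover, for all $y,z\in\XX$,
\begin{equation}\label{neuroncont}
\omega_n(G_y-G_z)\le c\sum_{k\ge n}2^{-k\beta_p}\min(1,2^k\rho(y,z))^{\theta'}.
\end{equation}
\end{lemma}
\begin{proof}
With $t=L^{-2}$,
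$$
\sum_{\ell_j\le L}(\phi_j(y)-\phi_j(z))^2\le e\,\{K_t(y,y)-2K_t(y,z)+K_t(z,z)\}\le cL^\alpha(L\rho(y,z))^\theta.
$$
By the Schwarz inequality, the left side of \eqref{kerncont} is at most $c\tn HL^\alpha(L\rho(y,z))^{\theta/2}$. By \eqref{loc}, it is also at most $c\tn HL^\alpha(1+L\rho(x,z))^{-S}$. A geometric mean, with a small weight on the first bound, gives \eqref{kerncont}. Using \eqref{loc} when $2^k\rho(y,z)>1$, we deduce that
\begin{equation}\label{dipole}
\|H(2^{-k}\Lambda)(\delta_y-\delta_z)\|_p\le c\tn H2^{k\alpha/p'}\min(1,2^k\rho(y,z))^{\theta'}.
\end{equation}
Now \eqref{neuroncont} follows from \eqref{realest} and \eqref{maskest}.
\end{proof}

\section{Proofs of the main results}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{projtheo}]
The balls in the definition of $R_n$ are disjoint. So \eqref{supp} implies
\begin{equation}\label{move}
R_nG_x=G_y\qquad\text{if }y\in\C_n,\ \rho(x,y)\le2\e2^{-n}.
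\end{equation}
In particular, $R_n$ and $\PP_n$ are projectors onto $\V_n$. By \eqref{cells} and \eqref{coeff}, $\omega_n(R_nf)\le c\,\omega_n(f)$. Since $I-\PP_n=(I-Q_n)(I-R_n)$, we obtain for every $\Psi\in\V_n$
$$
E_n(f)\le\|f-\PP_nf\|_p\le c\,\omega_n(f-R_nf)=c\,\omega_n\bigl((I-R_n)(f-\Psi)\bigr)\le c_1\|f-\Psi\|_p.
$$
It remains to minimize over $\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{masstheo}]
Let $G\nu_k$ be a best approximation to $f$ from $\V_k$, with $\nu_k$ supported on $\C_k$. Put $e_k=E_k(f)+E_{k+1}(f)$, so that $\omega_k(G(\nu_{k+1}-\nu_k))\le e_k$.

\emph{Step 1: consecutive levels.} We divide $\C_k\cup\C_{k+1}$ into clusters. These are the sets $\{y,y^+\}$, the single points of $\C_k$ without a successor, and the single points of the set $\mathcal N_{k+1}\subseteq\C_{k+1}$ of points without a predecessor. A common point of $\C_k$ and $\C_{k+1}$ is its own successor. By \eqref{sep} and the definition of a successor, distinct clusters are at distance at least $\e2^{-k}$.

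For $y\in\C_k$, let $s_k(y)=\nu_k(y)-\nu_{k+1}(y^+)$, where the last term is omitted if $y$ has no successor. Then \eqref{massest}, applied to $\nu_{k+1}-\nu_k$, gives
\begin{equation}\label{step}
\|s_k\|_{\ell^p(\C_k)}+\|\nu_{k+1}\|_{\ell^p(\mathcal N_{k+1})}\le c2^{k\beta_p}e_k.
\end{equation}

\emph{Step 2: summation along chains.} The right side of \eqref{step} is summable. Hence $a(x)=\lim_k\nu_k(y_k(x))$ exists for $x\in\Y$. We put $a=0$ outside $\Y$. For $y\in\C_n$, let $y=y_n,y_{n+1},\ldots$ be the maximal chain starting at $y$. Then
\begin{equation}\label{telescope}
\sum_{k\ge n}s_k(y_k)=\begin{cases}\nu_n(y),&\text{if the chain is finite},\\ \nu_n(y)-a(x),&\text{if it is infinite with limit }x,\end{cases}
\end{equation}
where the sum runs over the terms of the chain. For fixed $k$, the map $y\mapsto y_k$ is injective on its domain. By Minkowski's inequality and \eqref{step}, the $\ell^p(\C_n)$ norm of \eqref{telescope} is therefore at most $c2^{n\beta_p}\Sigma_n(f)$.

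If $x\in\Y_{n+1}\setminus\Y_n$, then $y_{n+1}(x)\in\mathcal N_{n+1}$. The bound just obtained, at level $n+1$, and \eqref{step} thus prove \eqref{birth} with $a$ in place of $a_f$. Since $2^{n\beta_p}\Sigma_n(f)\to0$, the set $\{|a|>s\}$ is finite for every $s>0$.

Now fix $n$. For $k\ge n$, let $\nu_k'$ be the restriction of $\nu_k$ to $\{y_k(x):x\in\Y_n\}$. The measure $\nu_n-\nu_n'$ is carried by the points whose maximal chains are finite. So \eqref{telescope} and \eqref{coeff} give
\begin{equation}\label{transient}
\omega_n(G(\nu_n-\nu_n'))\le c\,\Sigma_n(f).
\end{equation}

\emph{Step 3: the infinite chains.} The measure $\xi_k=\nu_{k+1}'-\nu_k'$ is the restriction of $\nu_{k+1}-\nu_k$ to the union of the clusters $\{y_k(x),y_{k+1}(x)\}$, $x\in\Y_n$. Applying \eqref{decoupleest} at level $k$ to $\xi_k$ and the complementary restriction, we get $\omega_k(G\xi_k)\le ce_k$. By \eqref{near} and \eqref{ysep}, Lemma~\ref{scale} applies with $\C=\Y_n$, and yields
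$$
\omega_n(G\xi_k)\le c2^{(k-n)\beta_p}e_k.
$$
Since $\Y_n$ is finite and $y\mapsto G_y$ is continuous, $G\nu_k'$ converges in $X^p$, as $k\to\infty$, to $\Theta_n:=\sum_{x\in\Y_n}a(x)G_x$. Therefore,
$$
f-\Theta_n=(f-G\nu_n)+G(\nu_n-\nu_n')-\sum_{k\ge n}G\xi_k.
$$
Together with \eqref{transient}, this shows that
\begin{equation}\label{remainder}
\omega_n(f-\Theta_n)\le c\,\Sigma_n(f).
\end{equation}
The right side is $o(2^{-n\beta_p})$, so Lemma~\ref{ident} gives $a_f=a$. Admissibility has not been used so far.

\emph{Step 4: the neurons.} By \eqref{near} and \eqref{move}, $R_nG_x=G_{y_n(x)}$ for $x\in\Y_n$. The sets $\{x,y_n(x)\}$, $x\in\Y_n$, are at mutual distances at least $(\kappa-4\e)2^{-n}$. Using \eqref{single}, then \eqref{decoupleest}, and \eqref{single} again, we find
\begin{align*}
E_n(\Theta_n)&\sim\omega_n\Bigl(\sum_{x\in\Y_n}a(x)(G_x-G_{y_n(x)})\Bigr)\\
&\sim\bigl\|\bigl(a(x)\,\omega_n(G_x-G_{y_n(x)})\bigr)_{x\in\Y_n}\bigr\|_{\ell^p}
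\sim\bigl\|\bigl(a(x)E_n(G_x)\bigr)_{x\in\Y_n}\bigr\|_{\ell^p}.
\end{align*}
By \eqref{jackson}, $|E_n(f)-E_n(\Theta_n)|\le c\,\omega_n(f-\Theta_n)$. These two facts hold for arbitrary $f$ and arbitrary numbers $a(x)$, and give the first inequality in \eqref{twosided}. Combined with \eqref{remainder} and $E_n(f)\le\Sigma_n(f)$, they give the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{equivtheo}]
(a) We use an iteration of the type introduced by Berens and Lorentz \cite{bl}. Let $f\in\A^p_\gamma$, and let $\nu_n$ be as above. By \eqref{coeff} at the levels $n$ and $n+k$, we have $\omega_{n+k}(G\nu_n)\le c2^{-k\beta_p}\omega_n(G\nu_n)$. Hence
$$
\omega_{n+k}(f)\le c_1E_n(f)+c_22^{-k\beta_p}\omega_n(f),\qquad n,k\ge0.
$$
Fix $k\ge1$ with $c_22^{k(\gamma-\beta_p)}\le1/2$. The numbers $u_n=2^{n\gamma}\omega_n(f)$ satisfy $u_{n+k}\le c(f)+u_n/2$, and so are bounded.

(b) If $f\in H^p_\gamma$, then $a_f\equiv0$ by Lemma~\ref{ident} with $a=0$. If $f\in\A^p_\gamma$ and $a_f\equiv0$, then $f\in H^p_\gamma$ by \eqref{remainder}. This proves the first assertion. By \eqref{coeff}, no neuron is in $H^p_\gamma$, so equality of the classes implies that no neuron is in $\A^p_\gamma$. Conversely, if $f\in\A^p_\gamma\setminus H^p_\gamma$, then $a_f(x)\ne0$ for some $x$. For large $n$ we have $x\in\Y_n$, and \eqref{twosided} gives $|a_f(x)|E_n(G_x)=O(2^{-n\gamma})$. Thus $G_x\in\A^p_\gamma$.

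(c) Assume \eqref{mixing}. The two classes do not depend on $\e$, so we may suppose that $2\e<\eta$. There is then no chain $y_n,\ldots,y_{n+N}$, since $x=y_{n+N}$ would violate \eqref{mixing}. Thus all sums in \eqref{telescope} end before the level $n+N$, and no summability hypothesis is needed. From \eqref{step} and \eqref{coeff},
$$
\omega_n(f)\le E_n(f)+c2^{-n\beta_p}\|\nu_n\|_{\ell^p}\le c\sum_{k=n}^{n+N}E_k(f),\qquad f\in X^p.
$$
This proves the first assertion.

For the converse, note that $\A^p_{\beta_p}$ is a Banach space with the norm $\|f\|_\A=\|f\|_p+\sup_k2^{k\beta_p}E_k(f)$. If it equals $H^p_{\beta_p}$, then by the uniform boundedness principle,
\begin{equation}\label{ubp}
\sup_k2^{k\beta_p}\omega_k(f)\le c\|f\|_\A,\qquad f\in\A^p_{\beta_p}.
\end{equation}
Suppose that the sequence is not mixing. By \eqref{jackson}, $E_k(G_x)\le c\,\omega_k(G_x-G_y)$ for $y\in\C_k$. So \eqref{neuroncont} shows that $2^{k\beta_p}E_k(G_x)\to0$ as $2^k\rho(x,\C_k)\to0$, uniformly in $x$ and $k$. Hence for every $N$ there are $x$ and $n$ with
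\begin{equation}\label{long}
E_k(G_x)\le2^{-k\beta_p}/N,\qquad n\le k\le n+2N.
\end{equation}
Put $t_j=\max(0,N-|j-n-N|)$ and $f=\sum_{j\ge0}t_j\tau_jG_x$. The estimates in the proof of Lemma~\ref{synth} give
$$
\omega_k(\tau_jG_x)\le\min\bigl(\|\tau_jG_x\|_p,\ 2^{-k\beta}\|\tau_j\delta_x\|_p\bigr)\le c2^{-k\beta_p}2^{-|j-k|\min(\beta_p,\alpha/p')}.
$$
Since $|t_j-t_k|\le|j-k|$ and $\alpha/p'>0$, it follows that
\begin{equation}\label{tent}
\omega_k(f-t_kG_x)\le\sum_j|t_j-t_k|\,\omega_k(\tau_jG_x)\le c2^{-k\beta_p},\qquad k\ge0.
\end{equation}
As $t_0=0$, this gives $\|f\|_p\le c$. By \eqref{jackson} and \eqref{long}, it also gives $E_k(f)\le c2^{-k\beta_p}+t_kE_k(G_x)\le c_12^{-k\beta_p}$. Thus $\|f\|_\A\le c$, independently of $N$. But for $k=n+N$, \eqref{tent} and \eqref{coeff} imply $2^{k\beta_p}\omega_k(f)\ge c_1N-c_2$. For large $N$ this contradicts \eqref{ubp}.

(d) In view of (a), let $\gamma\ge\beta_p$. For $x\in\C_0$ we have $E_k(G_x)=0$ for all $k$. This settles the case $\gamma>\beta_p$. It also gives \eqref{long} without the use of \eqref{holder}, which settles the case $\gamma=\beta_p$, $p>1$.

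Let $p=1$ and $\gamma=\beta$. By \eqref{jackson}, $\bigcup_k\V_k$ is dense in $L^1$, so there are points $z_k\in\C_{k+1}\setminus\C_k$ for infinitely many $k$. The eignets $\Psi_k=G_{z_k}-Q_kG_{z_k}\in\V_{k+1}$ satisfy $\|\Psi_k\|_1\le c2^{-k\beta}$. Hence every sum $f=\sum\pm\Psi_k$ over $N$ of these indices has $\|f\|_\A\le c$. The neuron $G_{z_k}$ does not occur in $\Psi_j$ for $j<k$. Choosing the signs from the largest index downward, we can therefore make the coefficient of each of the $N$ neurons $G_{z_k}$ in $f$ at least $1$ in modulus. By \eqref{coeff}, $2^{n\beta}\omega_n(f)\ge cN$ for large $n$, and \eqref{ubp} fails again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{structtheo}]
Let $a\in\mathfrak m^p_\gamma$ and $f_k=\sum_{x\in\Y_k\setminus\Y_{k-1}}a(x)G_x$. By \eqref{coeff}, $\omega_k(f_k)=O(2^{-k\gamma})$. Denote the series in the theorem by $Z_a$.

In case (a), \eqref{realest} gives $\|f_k-\sigma_kf_k\|_p=O(2^{-k\gamma})$ and $\|\D\sigma_kf_k\|_p=O(2^{k(\beta-\gamma)})$. So the series converges, and
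$$
\omega_n\Bigl(Z_a-\sum_{k\le n}f_k\Bigr)\le\sum_{k>n}\|f_k-\sigma_kf_k\|_p+2^{-n\beta}\sum_{k\le n}\|\D\sigma_kf_k\|_p=O(2^{-n\gamma}).
$$
In case (b), $\|f_k\|_p\le c2^{k\beta}\omega_k(f_k)$ is summable, and
$$
\omega_n\Bigl(Z_a-\sum_{k\le n}f_k\Bigr)\le\sum_{k>n}2^{(k-n)\beta}\omega_k(f_k)=O(2^{-n\gamma}).
$$
In both cases, the last sentence of Theorem~\ref{masstheo} shows that $Z_a\in\A^p_\gamma$. By Lemma~\ref{ident}, the masses of $f^*+Z_a$ are given by $a$ whenever $f^*\in H^p_\gamma$. This proves sufficiency and uniqueness.

Conversely, let $f\in\A^p_\gamma$ and $a=a_f$. Then $a\in\mathfrak m^p_\gamma$ by \eqref{twosided} and \eqref{birth}. The estimates above and \eqref{remainder} show that $f-Z_a\in H^p_\gamma$. In case (b) this class is $\{0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{manifoldtheo}]
In this setting, \eqref{ball}, \eqref{gauss} and the bound
$$
|\nabla_yK_t(x,y)|\le ct^{-(\alpha+1)/2}\exp(-c_1\rho(x,y)^2/t),\qquad0<t\le1,
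$$
are classical \cite{cly}. Integration along a geodesic gives \eqref{holder}, so the centers are admissible. It also gives
$$
\|K_t(\circ,y)-K_t(\circ,z)\|_p\le ct^{-1/2-\alpha/(2p')}\rho(y,z).
$$
Writing $H(2^{-k}\Lambda)=\tilde H(2^{-k}\Lambda)\K_{4^{-k}}$ with $\tilde H(s)=e^{s^2}H(s)$, we see that \eqref{dipole}, and hence \eqref{neuroncont}, hold with $\theta'=1$. Let $y\in\C_n$ be nearest to $x$, and let $d=d_n(x)\le c$. We may assume $d>0$. Then
$$
E_n(G_x)\le c\,\omega_n(G_x-G_y)\le c2^{-n\beta_p}\sum_{j\ge0}2^{-j\beta_p}\min(1,2^jd),
$$
which gives the stated upper bounds.

For the lower bound, fix an integer $M>\beta/2$. Suppose that $\varphi\in C^\infty$ vanishes on $\C_n$, is supported in a ball of radius $r\le1$, and satisfies $\|\varphi\|_\infty+r^{2M}\|\Delta^M\varphi\|_\infty\le c$. By \eqref{mask} and Lemma~\ref{kern}(b),
$$
\|\D\tau_k\varphi\|_{p'}\le c2^{k\beta}\min\bigl(1,(2^kr)^{-2M}\bigr)r^{\alpha/p'},
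$$
so $\|\D\varphi\|_{p'}\le cr^{-\beta_p}$. For $\Psi\in\V_n$ we have $\langle G_x-\Psi,\D\varphi\rangle=\varphi(x)$. Hence
$$
E_n(G_x)\ge cr^{\beta_p}|\varphi(x)|.
$$
Let $r_0>0$ be smaller than $\kappa/2$ and the injectivity radius. The choice $\varphi=h(\rho(x,\circ)/r)$, with $r$ a small fixed multiple of $d2^{-n}$, gives $E_n(G_x)\ge c2^{-n\beta_p}d^{\beta_p}$. This suffices if $\beta_p\le1$ or $d\ge r_0/2$. Otherwise, take normal coordinates $z$ about $y$ in which $x=(d2^{-n},0,\ldots,0)$, and let $r=r_02^{-n}$, $\varphi(z)=h(|z|/r)z_1/r$. Then $\varphi$ vanishes on $\C_n$ and $\varphi(x)=d/r_0$. This completes the proof of \eqref{neuron}.

If $\beta_p<\gamma<\gamma^*$, the upper bound shows that $G_x\in\A^p_\gamma$ for some $x$. If $G_x\in\A^p_\gamma$ for some $x$, the lower bound shows that $\gamma\le\gamma^*$. The last assertion now follows from Theorem~\ref{equivtheo}(b).
\end{proof}

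It remains to prove Proposition~\ref{admiss}. Part (a) uses the Neumann series correction familiar from irregular sampling and frame constructions (cf.\ \cite{ckp}). Part (b) uses the operator and the argument of \cite[Lemma~6.1]{eignet}.

\begin{proof}[Proof of Proposition~\ref{admiss}]
Let $u=\D\sigma_nf$. It is enough to find a fixed integer $n_0\ge0$ and, for $n\ge n_0$, a measure $\nu$ on $\C_n$ depending linearly on $u$, such that with $m=n-n_0$,
\begin{equation}\label{goal}
\|\nu\|_{\ell^p}\le c2^{-n\alpha/p'}\|u\|_p,\qquad\|\sigma_mG(u-\nu)\|_p\le c2^{-n\beta}\|u\|_p.
\end{equation}
Indeed, \eqref{high}, \eqref{realest} and \eqref{coeff} then give $\|(I-\sigma_m)G(u-\nu)\|_p\le c2^{-n\beta}\|u\|_p$. So $Q_nf=G\nu$ satisfies
$$
\|f-Q_nf\|_p\le\|f-\sigma_nf\|_p+c2^{-n\beta}\|u\|_p\le c\,\omega_n(f).
$$
For $n<n_0$ we may take $Q_n=0$.

(a) Choose a Borel partition $\{O_y\}_{y\in\C_n}$ of $\XX$ with $O_y\subseteq B(y,\delta(\C_n))$, and let $Vw=\sum_y(\int_{O_y}w\,d\mu)\delta_y$. By H\"older's inequality, $\|Vw\|_{\ell^p}\le c2^{-n\alpha/p'}\|w\|_p$. The operator $W=\sigma_{m+1}(I-V)$ has the kernel
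$$
\Phi_{2^{m+1}}(h;x,z)-\Phi_{2^{m+1}}(h;x,y),\qquad z\in O_y.
$$
If $n_0$ is large, then \eqref{kerncont} and Schur's test show that its norm on $L^p$ is at most $c2^{-n_0\theta'}\le1/2$. Put $w=(I-W)^{-1}u$ and $\nu=Vw$. Applying $\sigma_m$ to the equation $u=w-\sigma_{m+1}w+\sigma_{m+1}\nu$, we obtain $\sigma_mu=\sigma_m\nu$. Since $\|w\|_p\le2\|u\|_p$, \eqref{goal} holds.

(b) Take $n_0=0$ and $\nu=\sum_yw_yu(y)\delta_y$. Since $u=\sigma_{n+1}u$, the estimates \eqref{loc}, \eqref{sums} and Schur's test give $\|u\|_{\ell^p(\C_n)}\le c2^{n\alpha/p}\|u\|_p$. This is the first part of \eqref{goal}. By \eqref{sep} and \eqref{basicest}, $\C_n$ has at most $c2^{n\alpha}$ points, so $\sum_y|w_y|\le c$. The quadrature error for each product $\phi_j\phi_k$, $\ell_j,\ell_k\le2^n$, is therefore $O(2^{-nR})$ for every $R$. By \eqref{basicest}, there are at most $c2^{n\alpha}$ such indices $j$, and $\|\phi_j\|_\infty\le c2^{n\alpha/2}$ for each of them. Expanding $u\in\Pi_{2^n}$, we get
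$$
\|\sigma_nG(u-\nu)\|_\infty\le c(R)2^{n(3\alpha-R)}\|u\|_1.
$$
The choice $R=3\alpha+\beta$ gives the second part of \eqref{goal}.
\end{proof}

\end{document}
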